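# Output-Sensitive Antichains for Concurrent Parameterized Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent parameterized game, a player called Eve faces opponents whose number she does not know. For reachability objectives, Bertrand, Bouyer and Staquet showed that the antichain of maximal knowledge sets from which she wins is the limit of a fixed-point iteration. The intermediate antichains of that iteration can be exponentially larger than its limit.

We compute the same antichain without this blow-up, for arenas whose constraints are finite unions of intervals. For reachability on deterministic arenas, the maximal winning vertices of the knowledge game (counting those owned by either player) are obtained in time polynomial in the input and the output. For reachability on arbitrary arenas, the time is $\Lambda+\gamma$ times a polynomial in the input and the final antichain. Here $\Lambda$ measures one predecessor step on that antichain, and $\gamma$ measures the non-determinism inside strongly connected components. Under the Strong Exponential Time Hypothesis, the exponent of neither parameter can be lowered. The method extends to parity objectives, for which it is output-polynomial with an NP oracle. On deterministic parity games it also runs without an oracle, in time quasi-polynomial in the input and the numbers of maximal winning and minimal losing vertices.

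## 1 Introduction

**Parameterized verification.** Many protocols are designed without fixing the number of participants, and one wants a single correctness argument for all sizes. Decision procedures for such systems go back to German and Sistla [15]; see [12] for a survey. Their worst-case complexity is usually high, so it is useful to have algorithms that are provably fast when the answer is simple.

**Concurrent parameterized games.** In the games of Bertrand, Bouyer and Majumdar [3], Eve needs one strategy that works for every number of opponents. As the play proceeds, she rules out some of these numbers. The remaining ones form her *knowledge*, and recording it yields a two-player *knowledge game* of exponential size. When constraints are finite unions of intervals, deciding whether she can reach a target is PSPACE-complete, and NP-complete on deterministic arenas [3].

Bertrand, Bouyer and Staquet [4] compute the whole winning region of the knowledge game. Their main theorem states that two fixed-point iterations converge to the antichain $\mathsf W$ of its maximal elements. It does not bound the running time in terms of $\mathsf W$, and no polynomial bound holds. We give arenas with $n+1$ vertices on which $\mathsf W$ has $n+1$ elements, while both iterations build an antichain with more than $2^n$ elements.

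**Contributions.** We work, like [4], with constraints that are finite unions of intervals. Our algorithm maintains an antichain that exceeds $N=|\mathsf W|$ by at most a factor linear in the input size. It gives the following bounds (Theorem 3.12).

1. For reachability on any arena, $\mathsf W$ is computed in time $(\Lambda+\gamma)\cdot\mathrm{poly}(|\mathcal G|,N)$. The parameter $\Lambda$ counts the combinations involved in applying the predecessor operator of [4] once to $\mathsf W$ itself. The parameter $\gamma$ equals $1$ on deterministic arenas and on arenas whose only cycles are self-loops. On such arenas the algorithm is output-polynomial if actions have boundedly many successors.
2. For reachability on deterministic arenas, with no bound on successors, the maximal winning vertices of the entire knowledge game, including those owned by Eve's adversary, are computed in output-polynomial time.
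3. For parity objectives, the time is $\gamma$ times a quasi-polynomial in the input size, $N$, and the number of minimal losing vertices.
4. With an NP oracle, the algorithm is output-polynomial for parity objectives on all arenas.

The algorithm sweeps the knowledge sets block by block. It guesses the maximal winning sets of a block from those of earlier blocks, discards the wrong guesses, and splits the block only if something is missing. Each split can be charged to an element of $\mathsf W$.

We also prove lower bounds (Theorem 4.2). The linear dependence on $\Lambda$ and on $\gamma$ is optimal under the Strong Exponential Time Hypothesis (SETH). Moreover, the bound $\mathrm{poly}(|\mathcal G|,N)$ holds under three assumptions: reachability, determinism, and boundedly many successors. Unless P = NP, it fails when any one of them is dropped.

**Related work.** Antichain algorithms were developed for games of imperfect information [10], including $\omega$-regular objectives [8], and have recently been applied to planning [1]. Like [4], they proceed by successive approximation. Asta and Avni [2] study games that are essentially deterministic parameterized arenas, and show that deciding the winner is NP-complete for parity objectives. The decomposition into games of constant knowledge that we use comes from [3], and also appears in [2] and for multiple-environment MDPs [9]. We know of no earlier output-sensitive bound for parameterized games.

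Several ingredients come from enumeration algorithms. Lawler, Lenstra and Rinnooy Kan [18] exploit the fact that restricting the ground set cannot increase the number of maximal sets. Their method needs a membership test, which here is the PSPACE-complete problem itself. Our lower bounds adapt their time-out argument and the encodings of satisfiability in [16, 18]. Our third bound uses dualization [14] in the manner of joint generation [5, 16], and our traps are relatives of the unfounded sets of logic programming [19]. Bounds in terms of the object sought also occur in learning from smallest counterexamples [6] and, under additional hypotheses, in SAT-based invariant inference [13].

## 2 Concurrent Parameterized Games

We write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$.

**Definition 2.1 (Parameterized arena [3, 4]).** An *arena* consists of finite sets $V$ of vertices and $\Sigma$ of actions, and a map $\Delta:V\times\Sigma\times\mathbb N_{>0}\to\mathcal P(V)$. Its *constraints* are the sets $\nabla(v,a,v')=\{k\mid v'\in\Delta(v,a,k)\}$.

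Throughout, constraints are given as finite unions of intervals. Let $\mathrm{Succ}(v,a)=\{v'\mid\nabla(v,a,v')\ne\emptyset\}$, and let $\mathrm{En}(v)$ be the set of actions $a$ with $\mathrm{Succ}(v,a)\neq\emptyset$. As in [4], we assume $\Delta(v,a,k)\neq\emptyset$ for all $a\in\mathrm{En}(v)$ and all $k$. Dead ends receive a self-loop, so $\mathrm{En}(v)\ne\emptyset$. The arena is *deterministic* if $|\Delta(v,a,k)|\le1$ always holds. Its *branching* is the maximum of $|\mathrm{Succ}(v,a)|$.

A *$k$-play* is an infinite sequence $v_0a_0v_1\cdots$ with $v_{i+1}\in\Delta(v_i,a_i,k)$ for all $i$. A *$k$-history* is a prefix of a $k$-play that ends in a vertex. A *strategy* maps each history to an action enabled at its last vertex, without access to $k$.

A *parity game* $\mathcal G$, of size $|\mathcal G|$, is an arena with a priority on each vertex. Eve wins a play if the largest priority seen infinitely often is even. *Reachability* of $t$ is the case where $t$ is made absorbing and has priority 2, while all other priorities are 1. *Safety* is the case of an absorbing vertex $s$ of priority 1, while all other priorities are 0.

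A strategy *wins from* $(v,K)$ if, for every $k\in K$, Eve wins all $k$-plays from $v$ that are consistent with it. Let $\mathrm{Win}$ be the set of pairs from which some strategy wins. The other pairs are *losing*. Order pairs by $(v,K)\sqsubseteq(v',K')$ if $v=v'$ and $K\subseteq K'$. For a set $S$ of pairs, $\lceil S\rceil$ denotes its maximal elements, $S{\downarrow}$ its downward closure, and $S(v)=\{K\mid(v,K)\in S\}$. The set $\mathrm{Win}$ is downward-closed and contains $V\times\{\emptyset\}$. Our goal is to compute
$$\mathsf W=\lceil\mathrm{Win}\rceil .$$

The endpoints of the constraints cut $\mathbb N_{>0}$ into $m=O(|\mathcal G|)$ intervals, called *cells*. Numbers in the same cell have the same plays, so the sets in $\mathsf W$ are unions of cells. Except when describing specific arenas, we identify the cells with $1,\dots,m$ and regard constraints and knowledge sets as subsets of $[m]$.

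**Example 2.2.** A *test* $(X\,?\,p:q)$ is an action that leads to $p$ if $k\in X$ and to $q$ otherwise. For $n\ge2$, the *ring* $\mathcal R_n$ has a target $t$ and vertices $v_1,\dots,v_n$, with $v_{n+1}=v_1$. The actions at $v_i$ are
$$(\{2i-1\}\,?\,t:v_{i+1})\qquad\text{and}\qquad(\{2i\}\,?\,t:v_{i+1}).$$
In two rounds Eve can test every number up to $2n$, and for $k>2n$ the target is unreachable. Hence $\mathsf W(v_i)=\{[2n]\}$ and $|\mathsf W|=n+1$.

**Knowledge game.** In the knowledge game [3], Eve moves from $(v,K)$ to $(v,K,a)$ with $a\in\mathrm{En}(v)$. Her adversary Adam then moves to a pair $(v',K\cap\nabla(v,a,v'))$ with non-empty knowledge. The knowledge sets along a play decrease and are non-empty, so they share a cell. The plays from $(v,K)$ therefore correspond to the $k$-plays from $v$ with $k\in K$. Thus $\mathrm{Win}$ is Eve's winning region on her own vertices, with empty knowledge counted as winning.

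A set $D$ of pairs *allows* $a\in\mathrm{En}(v)$ at $(v,K)$ if
$$(v',K\cap\nabla(v,a,v'))\in D\quad\text{for all }v'\in V.$$
If $D$ is downward-closed, an action allowed at $(v,K)$ remains allowed when $K$ shrinks. Let $\mathrm{Pred}(D)$ be the set of pairs at which $D$ allows some action.

**Theorem 2.3 ([4]).** *For reachability of $t$, let $\mathsf W^0=\lceil\{(t,[m])\}\cup(V\times\{\emptyset\})\rceil$ and $\mathsf W^{\ell+1}=\lceil\mathsf W^\ell\cup\mathrm{Pred}(\mathsf W^\ell{\downarrow})\rceil$. This sequence stabilizes at $\mathsf W$.*

Both algorithms of [4] compute this sequence. We use instead the sub-games of [3].

**Definition 2.4 (Local game).** Let $D$ be a set of pairs and $K\neq\emptyset$. At a vertex $v$ of the *local game* for $D$ and $K$, Eve picks $a\in\mathrm{En}(v)$, and Adam picks $v'$ with $K'=K\cap\nabla(v,a,v')\neq\emptyset$. If $K'=K$, the play continues from $v'$. Otherwise it stops, and Eve wins if and only if $(v',K')\in D$. Infinite plays are decided by the parity condition. We write $\mathrm{Loc}(D,K)$ for the set of vertices from which Eve wins, and put $\mathrm{Loc}(D,\emptyset)=V$.

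This is an ordinary parity game of size polynomial in $|\mathcal G|$. Each player has a positional strategy that wins from the whole of that player's winning region [11]. The game can be solved in time $|\mathcal G|^{O(\log|\mathcal G|)}$ [7], and in polynomial time for reachability. The following standard facts are proved in Appendix A.

**Lemma 2.5.**

1. *Let $\sigma$ win from $(v,K)$, and let $h$ be a history from $v$ to $u$ consistent with $\sigma$. If $K'\subseteq K$ and $h$ is a $k$-history for all $k\in K'$, then the residual of $\sigma$ after $h$ wins from $(u,K')$.*
2. *If $\sigma$ wins from $(v,K)$, then $\mathrm{Win}$ allows $\sigma(v)$ at $(v,K)$. Conversely, $\mathrm{Pred}(\mathrm{Win})\subseteq\mathrm{Win}$.*
3. *If $D$ and $\mathrm{Win}$ contain the same pairs $(u,K')$ with $K'\subsetneq K$, then $\mathrm{Loc}(D,K)=\{v\mid(v,K)\in\mathrm{Win}\}$.*

## 3 Output-sensitive algorithms for parameterized games

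We first define the parameters of our bounds. We then explain how to guess the winning pairs of a block, how to remove wrong guesses, and how to detect missing ones. The last subsection combines these three steps.

### 3.1 Measuring the instances

Besides $N=|\mathsf W|\ge|V|$, we use two other antichain sizes. Let $N_L$ be the number of minimal losing pairs in $V\times\mathcal P([m])$. Let $\mathsf W_A$ consist of the triples $(v,K,a)$ where $K$ is maximal such that $\mathrm{Win}$ allows $a$ at $(v,K)$, and let $N_A=|\mathsf W_A|$. These triples are the maximal vertices of Adam from which Eve wins.

The operational algorithm of [4] computes predecessors by choosing one antichain element for each successor. When it is applied to $\mathsf W$ itself, the number of such choices is
$$\Lambda=\sum_{v\in V}\ \sum_{a\in\mathrm{En}(v)}\ \prod_{v'\in\mathrm{Succ}(v,a)}|\mathsf W(v')| .$$
If the branching is $d$, then $\Lambda\le|\mathcal G|\cdot N^d$.

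For $k\in[m]$, let $H_k$ be the graph on $V$ with an edge $u\to u'$ whenever $u'\in\Delta(u,a,k)$ for some $a$. Let $C$ be a strongly connected component of $H_k$. A *selector* for $(k,C)$ picks a vertex $f(u,a)\in\Delta(u,a,k)\cap C$ for every $u\in C$ and $a\in\mathrm{En}(u)$ for which this set is non-empty. It is undefined elsewhere. The largest number of selectors is
$$\gamma=\max_{k,C}\ \prod_{u\in C}\ \prod_{a\in\mathrm{En}(u)}\max\bigl(1,|\Delta(u,a,k)\cap C|\bigr).$$
We have $\gamma=1$ if the arena is deterministic or if all its cycles are self-loops.

### 3.2 Blocks of knowledge sets

Write $K<K'$ if $\sum_{i\in K}2^i<\sum_{i\in K'}2^i$. This total order extends strict inclusion. For $0\le j\le m$ and $Y\subseteq[m]\setminus[j]$, define the *block of level $j$* and its *prefix* by
$$B(j,Y)=\{X\cup Y\mid X\subseteq[j]\},\qquad P(Y)=\{K\subseteq[m]\mid K<Y\}.$$
The block is an interval of the order with least element $Y$. Hence $P(Y)$ and $P(Y)\cup B(j,Y)$ are closed under taking subsets. The prefix decomposes into blocks in two ways:
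$$P(Y)=\bigcup_{Y'\subseteq[m]\setminus[j],\ Y'<Y}B(j,Y')=\bigcup_{i\in Y}B(i-1,Y\setminus[i]).\tag{1}$$
In the second decomposition, $i$ is the largest index at which a set differs from $Y$.

For a family $F$ of sets, let $\mathrm{Win}|F=\{(v,K)\in\mathrm{Win}\mid K\in F\}$. The *trace* of a set $S$ of pairs is $\mathrm{tr}_j(S)=\{(v,K\cap[j])\mid(v,K)\in S\}$. Put
$$T(j,Y)=\mathrm{tr}_j\bigl(\lceil\mathrm{Win}|B(j,Y)\rceil\bigr),\qquad S_Y=\lceil\mathrm{Win}|P(Y)\rceil .$$

**Lemma 3.1.** *For every block $B(j,Y)$:*

1. $T(j,Y)\subseteq\mathrm{tr}_j(\mathsf W)$;
2. $\mathrm{tr}_j(S_Y)=\bigcup_{Y'<Y}T(j,Y')$, *where $Y'$ ranges over subsets of $[m]\setminus[j]$;*
3. $|S_Y|\le mN$.

*Proof.* We use one observation twice. Suppose that $(v,X\cup Y')$, with $X\subseteq[j]$, is maximal in $\mathrm{Win}|B(j,Y')$ and lies below a winning pair $(v,K)$. Then $(v,(K\cap[j])\cup Y')$ is winning, belongs to the same block, and lies above $(v,X\cup Y')$. Hence $K\cap[j]=X$.

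Taking $(v,K)\in\mathsf W$ gives item 1. For $Y'<Y$, taking $(v,K)\in S_Y$ gives the inclusion $\supseteq$ in item 2.

An element of $S_Y$ is also maximal among the winning pairs of any block that contains its set and is included in $P(Y)$. With the first decomposition in (1), this gives the inclusion $\subseteq$ in item 2. With the second it gives item 3, because by item 1 each block has at most $N$ maximal winning pairs. ∎

**Definition 3.2 (Guesses).** The set $Q(j,Y)$ consists of the pairs $(v,X\cup Y)$ such that $(v,X)\in\mathrm{tr}_j(S_Y)$ and
$$(v,(X\cup Y)\setminus\{i\})\in S_Y{\downarrow}\quad\text{for all }i\in Y.\tag{2}$$
The block is *predictable* if $\lceil\mathrm{Win}|B(j,Y)\rceil\subseteq Q(j,Y)$.

The set $Q(j,Y)$ can be computed from $S_Y$ in polynomial time, and it has at most $N$ elements by Lemma 3.1. It may contain losing pairs even when the block is predictable. A block with $Y=\emptyset$ is never predictable, since it has no guesses.

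**Lemma 3.3.** *At each level, at most $N$ blocks are not predictable.*

*Proof.* Every winning pair of $B(j,Y)$ satisfies (2), because removing an element of $Y$ leads into $P(Y)$. So if the block is not predictable, some element of $T(j,Y)$ is outside $\mathrm{tr}_j(S_Y)$. By Lemma 3.1, this element lies in $\mathrm{tr}_j(\mathsf W)$ and in no $T(j,Y')$ with $Y'<Y$. The set $\mathrm{tr}_j(\mathsf W)$ has at most $N$ elements, and each of them has at most one first occurrence. ∎

**Example 3.4.** The ring $\mathcal R_n$ has $m=2n+1$ cells. For $1\le j\le 2n$, the guesses for $B(j,\{j+1\})$ are the pairs $(v,[j+1])$ with $v\in V$. For $j<2n$, all of them are winning. For $j=2n$, only the guess at $t$ is winning, and it is the only maximal winning pair of the block. All these blocks are thus predictable.

In the next two subsections we fix a block $B=B(j,Y)$ with $Y\neq\emptyset$, and assume that $S=S_Y$ is known. We put $F=P(Y)\cup B$. For $R\subseteq Q(j,Y)$, let $D_R=(S\cup R){\downarrow}$.

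A subset of $X\cup Y$ that lies outside $B$ omits some $i\in Y$. Condition (2) therefore gives
$$V\times\{\emptyset\}\subseteq D_R\subseteq V\times F,\qquad D_R\text{ and }\mathrm{Win}\text{ agree on }V\times P(Y).\tag{3}$$
Membership in $D_R$ is decided in time $\mathrm{poly}(|\mathcal G|,N)$ by scanning $S\cup R$.

### 3.3 Removing wrong guesses

It is not enough to check that every guess has an allowed action, since wrong guesses can support each other along a cycle. The next definition captures such cycles.

**Definition 3.5 (Trap).** A *trap* for a downward-closed set $D$ is a triple $(U,K,f)$, where $U\subseteq V$ and $K\subseteq[m]$ are non-empty and $f$ is a partial map from $V\times\Sigma$ to $V$, such that:

- **(T1)** whenever $u\in U$ and $D$ allows $a$ at $(u,K)$, the vertex $f(u,a)$ is defined, lies in $U$, and satisfies $K\subseteq\nabla(u,a,f(u,a))$;
- **(T2)** in the graph on $U$ formed by the edges $u\to f(u,a)$ of (T1), the largest priority of every cycle is odd.

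The trap *refutes* $(v,K^*)$ if $v\in U$ and $K\subseteq K^*$.

In the last block of Example 3.4, the wrong guesses are refuted by $U=\{v_1,\dots,v_n\}$, $K=\{2n+1\}$ and $f(v_i,\cdot)=v_{i+1}$.

**Lemma 3.6.** *Let $D=D_R$.*

1. *If $\mathrm{Win}|F\subseteq D$, then every pair of $R$ refuted by a trap for $D$ is losing.*
2. *If $D\not\subseteq\mathrm{Win}$, then some pair of $R$ is refuted by a trap for $D$ whose graph is strongly connected (possibly a single vertex without edges).*

*Proof.* 1. Let $(U,K,f)$ refute $(v,K^*)\in R$. Suppose that $\sigma$ wins from $(v,K^*)$, and hence from $(v,K)$. We build a play from $v$ consistent with $\sigma$.

Assume that the current history $h$ ends in $u\in U$ and is a $k$-history for all $k\in K$. By Lemma 2.5(1, 2), $\mathrm{Win}$ allows $a=\sigma(h)$ at $(u,K)$. All subsets of $K$ lie in $F$, so $D$ allows $a$ too. By (T1), extending $h$ with $a$ and $f(u,a)$ preserves the assumption. The resulting play is a $k$-play for every $k\in K$, and Eve loses it by (T2). This is a contradiction.

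2. Choose $K$ minimal for inclusion such that $U_0=\{u\mid(u,K)\in D\setminus\mathrm{Win}\}$ is non-empty. Then $K\neq\emptyset$. By Lemma 2.5(3), Adam has a positional strategy $f$ in the local game for $\mathrm{Win}$ and $K$ that wins from every $u$ with $(u,K)\notin\mathrm{Win}$.

Let $u\in U_0$, let $D$ allow $a$ at $(u,K)$, and put $u'=f(u,a)$. The pair $(u',K\cap\nabla(u,a,u'))$ lies in $D$ because $a$ is allowed. It is losing because $f$ is winning for Adam, whether or not the local play stops. Minimality of $K$ gives $K\subseteq\nabla(u,a,u')$ and $u'\in U_0$. So $(U_0,K,f)$ satisfies (T1).

Repeating a cycle of its graph gives an infinite local play consistent with $f$, so (T2) holds as well. Restricting $U_0$ to a bottom strongly connected component $U$ of this graph preserves both conditions.

Finally, take $v\in U$. The pair $(v,K)$ is losing and belongs to $D$. Since $S{\downarrow}\subseteq\mathrm{Win}$, it lies below a pair of $R$, and $(U,K,f)$ refutes that pair. ∎

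There are exponentially many candidates for $K$. However, once one cell of $K$ and a selector are fixed, a trap can be found greedily.

**Lemma 3.7 (Pruning).** *One can compute $R\subseteq Q(j,Y)$ such that $D_R\subseteq\mathrm{Win}|F$, with equality if $B$ is predictable. This takes time $\gamma\cdot\mathrm{poly}(|\mathcal G|,N)$, or time $\mathrm{poly}(|\mathcal G|,N)$ with an NP oracle.*

*Proof.* Consider a set $R\subseteq Q(j,Y)$. A *probe* is specified by a pair $(v,K^*)\in R$, a cell $k\in K^*$, and a selector $f$ for $(k,C)$, where $C$ is the component of $v$ in $H_k$. It starts with $U=\{v\}$ and $K=K^*$. While some $(u,a)$ violates (T1) for $D_R$, it aborts if $f(u,a)$ is undefined, and otherwise performs
$$U:=U\cup\{f(u,a)\},\qquad K:=K\cap\nabla(u,a,f(u,a)).$$
The cell $k$ stays in $K$. Each step enlarges $U$ or shrinks $K$, so there are at most $|V|+m$ steps. When (T1) holds, the probe checks (T2) in polynomial time, and *succeeds* if it holds. A successful probe has found a trap that refutes $(v,K^*)$.

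We claim that some probe succeeds whenever $D_R\not\subseteq\mathrm{Win}$. By Lemma 3.6(2), a strongly connected trap $(U_0,K_0,f_0)$ refutes some $(v,K^*)\in R$. Pick $k\in K_0$. The edges of the trap are edges of $H_k$, so $U_0$ lies in the component $C$ of $v$. Hence some selector $f$ for $(k,C)$ agrees with $f_0$ on all $(u,a)$ such that $u\in U_0$ and $a$ is allowed at $(u,K_0)$.

The corresponding probe maintains $U\subseteq U_0$ and $K\supseteq K_0$. Indeed, an action $a$ allowed at $(u,K)$ is also allowed at $(u,K_0)$. So $f(u,a)$ is defined, lies in $U_0$, and satisfies $K_0\subseteq\nabla(u,a,f(u,a))$. In particular the probe never aborts. Its final graph is a subgraph of the graph of $(U_0,K_0,f_0)$, so (T2) holds. This proves the claim.

Now start with $R=Q(j,Y)$. As long as some probe succeeds for the current $R$, delete its pair $(v,K^*)$ from $R$. There are at most $N+1$ rounds, each with at most $Nm\gamma$ probes. At the end, $D_R\subseteq\mathrm{Win}|F$ by the claim and (3).

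If $B$ is predictable, then initially $\lceil\mathrm{Win}|B\rceil\subseteq R$. As long as this inclusion holds, we have $\mathrm{Win}|F\subseteq D_R$, so by Lemma 3.6(1) the next deleted pair is losing. The inclusion is therefore preserved, and finally $D_R=\mathrm{Win}|F$.

With an oracle, replace the probes by the question whether some trap for $D_R$ refutes a given pair of $R$. This question is in NP, and the same argument applies. ∎

### 3.4 Is anything missing?

Let $R$ be the result of pruning, and let $D=D_R\subseteq\mathrm{Win}|F$. We call $D$ *exact* if $D=\mathrm{Win}|F$. We first test exactness for reachability objectives.

**Lemma 3.8.** *For reachability of $t$, the set $D$ is exact if and only if $(t,[j]\cup Y)\in D$ and $\mathrm{Pred}(D)\cap(V\times B)\subseteq D$.*

*Proof.* We have $\mathrm{Pred}(D)\subseteq\mathrm{Pred}(\mathrm{Win})\subseteq\mathrm{Win}$, so both conditions are necessary.

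Suppose that they hold. By (3), $D$ then contains $\{t\}\times F$ and $\mathrm{Pred}(D)\cap(V\times F)$. Let $(v,K)\in(V\times F)\setminus D$. No action is allowed at this pair. Whatever action $a$ Eve plays, there is thus a vertex $v'$ such that $(v',K\cap\nabla(v,a,v'))$ is again in $(V\times F)\setminus D$. Such a pair has non-empty knowledge, and its vertex is not $t$. So Adam can avoid $t$ forever in the knowledge game, and $(v,K)$ is losing. ∎

**Lemma 3.9.** *For reachability, exactness can be decided in time $\Lambda\cdot\mathrm{poly}(|\mathcal G|,N)$. On deterministic arenas, the same procedure takes time $N_A\cdot\mathrm{poly}(|\mathcal G|,N)$.*

*Proof.* Only the second condition of Lemma 3.8 needs work. Fix $v$ and $a\in\mathrm{En}(v)$. For $u\in\mathrm{Succ}(v,a)$, write $\nabla_u=\nabla(v,a,u)$. Let $\mathcal Z_u$ be the family of maximal sets $Z\subseteq[j]\cap\nabla_u$ with $(u,Z\cup(Y\cap\nabla_u))\in D$. It is computed as the family of maximal members of
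$$\{K\cap[j]\cap\nabla_u\mid(u,K)\in S\cup R,\ Y\cap\nabla_u\subseteq K\}.$$

For $X\subseteq[j]$, the action $a$ is allowed at $(v,X\cup Y)$ if and only if, for every successor $u$, the set $X\cap\nabla_u$ is contained in some $Z_u\in\mathcal Z_u$. Equivalently, for some tuple $\bar Z\in\prod_u\mathcal Z_u$, the set $X$ is contained in
$$X_{\bar Z}=[j]\setminus\bigcup_u(\nabla_u\setminus Z_u).$$
Since $D$ is downward-closed, the condition holds for $v$ and $a$ exactly when $(v,X_{\bar Z}\cup Y)\in D$ for all tuples. We check the tuples one by one.

By Lemma 3.1, $\mathrm{tr}_j(S\cup R)=\mathrm{tr}_j(S)\subseteq\mathrm{tr}_j(\mathsf W)$. Hence $|\mathcal Z_u|\le|\mathsf W(u)|$, and there are at most $\Lambda$ tuples over all $v$ and $a$.

Now assume that the arena is deterministic, so that the sets $\nabla_u$ partition $[m]$. Let $\mathcal M_u$ be the family of maximal members of $\{K\cap\nabla_u\mid K\in\mathsf W(u)\}$. The sets $K$ with $(v,K,a)\in\mathsf W_A$ are exactly the disjoint unions of one member of each $\mathcal M_u$. There are $\prod_u|\mathcal M_u|$ of them.

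Since $Y\neq\emptyset$, at most one successor satisfies $Y\subseteq\nabla_u$, and for it we use $|\mathcal Z_u|\le N$. For any other successor, the block $B(j,Y\cap\nabla_u)$ lies in $P(Y)$, where $D$ agrees with $\mathrm{Win}$. So for $Z\in\mathcal Z_u$, the set $Z\cup(Y\cap\nabla_u)$ is contained in some $M\in\mathcal M_u$, and maximality of $Z$ gives $Z=M\cap[j]$. Thus $|\mathcal Z_u|\le|\mathcal M_u|$. Every $\mathcal M_u$ is non-empty, so the total number of tuples is at most $N\cdot N_A$. ∎

For parity objectives, closure under $\mathrm{Pred}$ does not imply exactness, because Eve may win by cycling. We inspect the minimal pairs outside $D$ instead.

We use the theorem of Fredman and Khachiyan [14]. Given a hypergraph and some of its minimal transversals, of total size $z$, one can find a further minimal transversal or conclude that there is none in time $z^{O(\log z)}$.

**Lemma 3.10.** *For parity objectives, exactness can be decided with one NP query. Moreover, for each $b\ge1$ there is an oracle-free test that accepts only if $D$ is exact, and that accepts every exact $D$ when $b\ge N_L$. It runs in time $z^{O(\log z)}$, where $z=|\mathcal G|+N+b$.*

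*Proof.* Call $(v,K)\in(V\times B)\setminus D$ a *witness* if $v\in\mathrm{Loc}(D,K)$. Since $D\subseteq\mathrm{Win}$, we have $\mathrm{Loc}(D,K)\subseteq\mathrm{Loc}(\mathrm{Win},K)$. By Lemma 2.5(3) every witness is winning, so an exact $D$ has no witness.

If $D$ is not exact, choose $(v,K)\in(\mathrm{Win}|F)\setminus D$ with $|K|$ as small as possible. Then $K\in B$ by (3), and $D$ agrees with $\mathrm{Win}$ on all proper subsets of $K$. So $(v,K)$ is a witness by Lemma 2.5(3). It is also minimal in $(V\times B)\setminus D$, since the pairs strictly below it are winning and hence in $D$.

The existence of a witness is in NP: guess the pair and a positional strategy for Eve in the local game. This proves the first claim.

For the second claim, note that the minimal pairs of $(V\times B)\setminus D$ are the pairs $(v,X\cup Y)$ where $X$ is a minimal transversal of $\{[j]\setminus K\mid K\in R(v)\}$. Enumerate them using [14], and solve the local game for each. Reject if a witness appears or if more than $b$ pairs appear, and accept otherwise. By the previous paragraphs, acceptance implies exactness.

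Suppose that $D$ is exact. Each enumerated pair $(v,X\cup Y)$ is then losing, so it lies above a minimal losing pair $(v,L)$. The pair $(v,(L\cap[j])\cup Y)$ is losing too, and minimality of $X$ gives $X=L\cap[j]$. So at most $N_L$ pairs appear, and the test accepts if $b\ge N_L$. ∎

### 3.5 The algorithm

The algorithm sets a global variable $S:=\emptyset$, calls $\mathrm{Visit}(m,\emptyset)$, and returns $S$.

> **Visit$(j,Y)$**
>
> 1. If $j=0$, set $S:=\lceil S\cup\{(v,Y)\mid v\in\mathrm{Loc}(S{\downarrow},Y)\}\rceil$ and return.
> 2. If $Y\neq\emptyset$, compute $Q(j,Y)$ from $S$, prune it to $R$, and test $D_R$ for exactness. If the test accepts, set $S:=\lceil S\cup R\rceil$ and return.
> 3. Call $\mathrm{Visit}(j-1,Y)$, and then $\mathrm{Visit}(j-1,Y\cup\{j\})$.

**Proposition 3.11.** *If the test accepts only exact sets, then the algorithm returns $\mathsf W$, and $|S|\le mN$ throughout. If the test also accepts all exact sets, there are at most $2mN+1$ calls to $\mathrm{Visit}$.*

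*Proof.* We show by induction on $j$ that a call entered with $S=S_Y$ ends with $S=\lceil\mathrm{Win}|(P(Y)\cup B(j,Y))\rceil$. In step 1 this follows from Lemma 2.5(3), since all proper subsets of $Y$ lie in $P(Y)$. In step 2 it follows from exactness. In step 3 it follows from the induction hypothesis, because the two sub-blocks partition $B(j,Y)$ and $P(Y\cup\{j\})=P(Y)\cup B(j-1,Y)$.

The initial call therefore returns $\mathsf W$. The bound on $|S|$ is Lemma 3.1(3).

Under the second assumption, Lemma 3.7 shows that a call on a predictable block never reaches step 3. By Lemma 3.3, at most $N$ calls reach step 3 at each of the levels $1,\dots,m$. Each of them makes two further calls. ∎

We can now prove our main result.

**Theorem 3.12.** *Let $\mathcal G$ be a concurrent parameterized game whose constraints are finite unions of intervals. The antichain $\mathsf W$ of maximal elements of Eve's winning region can be computed:*

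1. *for reachability objectives, in time $(\Lambda+\gamma)\cdot\mathrm{poly}(|\mathcal G|,N)$, and hence in time $\mathrm{poly}(|\mathcal G|,N)$ on deterministic arenas of bounded branching;*
2. *for reachability objectives on deterministic arenas of any branching, together with $\mathsf W_A$, in time $\mathrm{poly}(|\mathcal G|,N,N_A)$;*
3. *for parity objectives, in time $\gamma\cdot\mu^{O(\log\mu)}$, where $\mu=|\mathcal G|+N+N_L$;*
4. *for parity objectives, in time $\mathrm{poly}(|\mathcal G|,N)$ with an NP oracle.*

*The algorithms are deterministic and need not know these parameters in advance.*

*Proof.* For items 1 and 2, combine Proposition 3.11 with Lemmas 3.7 and 3.9. The local games of step 1 are solved in polynomial time. In item 2 we have $\gamma=1$. Once $\mathsf W$ is known, $\mathsf W_A$ is listed without repetition from the families $\mathcal M_u$ in the proof of Lemma 3.9.

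For item 4, use the oracle versions of Lemmas 3.7 and 3.10, and solve the local games with the oracle.

For item 3, use the oracle-free versions of these lemmas. Run one copy of the algorithm for each $b=2^i$ with $0\le i\le m+\lceil\log_2|V|\rceil$. Interleave the copies and return the first answer. Every copy is correct by Proposition 3.11. Since $N_L\le|V|2^m$, some copy has $N_L\le b\le2N_L+1$. That copy makes at most $2mN+1$ calls, each of cost $\gamma\cdot\mu^{O(\log\mu)}$. ∎

## 4 Theoretical evaluation

We assess Theorem 3.12 through two questions.

- **Q1.** How much can it gain over the iteration of Theorem 2.3?
- **Q2.** Can its parameters and restrictions be avoided?

### 4.1 Comparison with fixed-point iteration

**Proposition 4.1.** *On the ring $\mathcal R_n$, the algorithm of Theorem 3.12(1) takes time polynomial in $n$, whereas $|\mathsf W^n|=n2^n+1$. The iteration also builds an antichain of size at least $2^n$ if it updates one vertex at a time, in any order.*

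*Proof.* The ring has $N=n+1$, $\Lambda=O(n)$ and $\gamma=1$, which gives the first claim.

An update at $v_i$ adds the sets $K\cup\{2i-1\}$ and $K\cup\{2i\}$ for every $K$ stored at $v_{i+1}$, and keeps the maximal sets. By induction, $\mathsf W^\ell(v_i)$ consists of the maximal sets of numbers that can be tested by $\ell$ consecutive actions from $v_i$. For $\ell=n$, these are the $2^n$ sets with exactly one number from each pair $\{2h-1,2h\}$.

With updates at single vertices, each $v_i$ always stores $\mathsf W^{\ell_i}(v_i)$ for some $\ell_i$, and an update replaces $\ell_i$ by $\max(\ell_i,\ell_{i+1}+1)$. The largest $\ell_i$ starts at $0$, grows by at most one per update, and must reach $2n$. At some point it equals $n$. ∎

The benchmark families D-NW-1 and D-W-1 of [4] are deterministic, have branching 2, and have one maximal winning set per vertex. Our algorithm is therefore polynomial on them. The times reported in [4] for the faster of the two iterations roughly quadruple with each increment of the size parameter.

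### 4.2 Lower bounds

SETH [17] asserts that for every $\varepsilon>0$ there is $q$ such that satisfiability of $q$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

**Theorem 4.2.**

1. *On each of the following classes, $\mathsf W$ can be computed in time $\mathrm{poly}(|\mathcal G|,N)$ if and only if P = NP:*
   - *(a) reachability games of branching at most 2;*
   - *(b) deterministic reachability games;*
   - *(c) deterministic safety games of branching at most 2.*
2. *Assume SETH and let $\varepsilon>0$. For reachability games, $\mathsf W$ can be computed neither in time $\gamma^{1-\varepsilon}\,\mathrm{poly}(|\mathcal G|,N,\Lambda)$ nor in time $\Lambda^{1-\varepsilon}\,\mathrm{poly}(|\mathcal G|,N,\gamma)$.*

*Proof.* If P = NP, Theorem 3.12(4) gives the algorithms of item 1.

For the lower bounds, let $\varphi$ be a CNF formula with variables $x_1,\dots,x_n$ and non-empty clauses $c_1,\dots,c_r$, where $r\ge1$. Identify the literals $x_i$ and $\neg x_i$ with the numbers $2i-1$ and $2i$. Identify an assignment $\alpha$ with its set of true literals. For a clause $c$, let $\bar c$ be the set of negations of its literals. Then $\alpha$ falsifies $c$ if and only if $\bar c\subseteq\alpha$.

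For each class we build, in polynomial time, a game and an antichain $E$ such that
$$\mathsf W=E\iff\varphi\text{ is unsatisfiable}.\tag{4}$$
Each game has an absorbing winning vertex $t$ and an absorbing losing vertex $s$. We put $E(t)=\{\mathbb N_{>0}\}$ and $E(s)=\{\emptyset\}$.

*Class (a).* There is a vertex $v$, and a vertex $p_\ell$ for each literal $\ell$. At $v$, the action $a_i$ leads non-deterministically to $p_{x_i}$ or $p_{\neg x_i}$, for every $k$. The vertex $v$ also has the test $(\bar c\,?\,s:t)$ for each clause $c$. The only action at $p_\ell$ is $(\{\ell\}\,?\,t:v)$. Let $E(u)=\{\mathbb N_{>0}\}$ for all $u\neq s$.

If $\varphi$ is unsatisfiable, Eve plays $a_1,\dots,a_n$ at her successive visits to $v$. Unless $t$ has been reached, the visited literals form an assignment $\alpha$ with $k\notin\alpha$. Some clause $c$ satisfies $\bar c\subseteq\alpha$, and its test leads to $t$. So she wins from $v$, and hence from every $p_\ell$, for all $k$. Thus $\mathsf W=E$.

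If $\alpha$ satisfies $\varphi$, let Adam always choose the literal in $\alpha$ and return to $v$. All $k\notin\alpha$ remain possible. If Eve never tests a clause, she never reaches $t$. If she tests $c$, a number in $\bar c\setminus\alpha$ leads to $s$. So $(v,\mathbb N_{>0})$ is losing.

In this game $\gamma=2^n$, and $\Lambda$ is polynomial in $|\varphi|$ when $\mathsf W=E$.

*Class (b).* There are vertices $v,p_1,\dots,p_n$. The actions at $p_i$ are $(\{x_i\}\,?\,s:t)$ and $(\{\neg x_i\}\,?\,s:t)$. At $v$, an action $a$ leads to $p_i$ if $k\in\{x_i,\neg x_i\}$, and to $t$ if $k>2n$. The vertex $v$ also has the test $(\bar c\,?\,s:t)$ for each clause $c$. Let $E(p_i)$ consist of the complements of $\{x_i\}$ and of $\{\neg x_i\}$, so that $E(p_i)=\mathsf W(p_i)$. Let $E(v)$ consist of the maximal sets among the $\mathbb N_{>0}\setminus\bar c$.

From $(v,K)$, the test for $c$ wins if and only if $K\cap\bar c=\emptyset$. The action $a$ wins if and only if $K\cap\alpha=\emptyset$ for some assignment $\alpha$. If $\varphi$ is unsatisfiable, every $\alpha$ contains some $\bar c$, so $\mathsf W=E$. If $\alpha$ satisfies $\varphi$, then $\mathbb N_{>0}\setminus\alpha$ is winning at $v$ and meets every $\bar c$, so $\mathsf W\neq E$.

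In this game $\gamma=1$ and $\Lambda=2^n+O(n+r)$.

*Class (c).* There are vertices $v_1,\dots,v_r$, with $v_{r+1}=v_1$, and Eve must avoid $s$. At $v_h$ she has the tests $(\{\ell\}\,?\,s:v_{h+1})$ for $\ell\in c_h$, and $(\{x_i,\neg x_i\}\,?\,s:t)$ for $i\in[n]$. Let $E(v_h)$ consist of the $n$ sets $\mathbb N_{>0}\setminus\{x_i,\neg x_i\}$.

With knowledge $K$, a test is safe if and only if its set is disjoint from $K$, and a safe test leaves the knowledge unchanged. Eve must either move to $t$ or go round the cycle forever. So $(v_h,K)$ is winning if and only if $K$ omits both literals of some variable, or omits a literal of every clause.

If only the second alternative holds, the literals outside $K$ are consistent and meet every clause, so $\varphi$ is satisfiable. Conversely, if $\alpha$ satisfies $\varphi$, only the second alternative holds for $K=\mathbb N_{>0}\setminus\alpha$. This proves (4).

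*Deciding satisfiability.* Take an algorithm with one of the stated time bounds. Run it on the appropriate game for the number of steps that its bound allows in the case $\mathsf W=E$. By (4), $\varphi$ is unsatisfiable if and only if the algorithm halts within this time and outputs $E$.

Since $E$ has polynomial size, an algorithm as in item 1 decides satisfiability in polynomial time. For item 2 we may assume $\varepsilon<1$, and we use games (a) and (b) respectively. Satisfiability is then decided in time $2^{(1-\varepsilon)n}\,\mathrm{poly}(|\varphi|)$, contradicting SETH. ∎

## 5 Conclusion

The antichain of [4] can be computed without passing through its fixed-point approximations. For deterministic reachability games whose constraints are finite unions of intervals, this solves the whole knowledge game in output-polynomial time. For general reachability games with such constraints, two further parameters suffice, and their exponents are optimal under SETH.

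When $\gamma$ is large, fixed-point iteration may still be faster on particular instances. Running both methods side by side gives the better of the two times up to a constant factor. We have not implemented the algorithm or optimized its polynomial factors, and an experimental comparison remains to be done.

## References

[1] B. Aminof, T. K. Nguyen, S. Rubin. FONDANT: Strong and best-effort planning via antichains. arXiv:2609.35160, 2026.

[2] E. Asta, G. Avni. Playing against a partially-known opponent. arXiv:2611.36347, 2026.

[3] N. Bertrand, P. Bouyer, A. Majumdar. Concurrent parameterized games. FSTTCS 2019, LIPIcs 150, 31:1–31:15.

[4] N. Bertrand, P. Bouyer, G. Staquet. Antichains for concurrent parameterized games. arXiv:2505.13460 (long version) and arXiv:2610.11711.

[5] J. C. Bioch, T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123(1), 1995.

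[6] A. Birkendorf, A. Böker, H. U. Simon. Learning deterministic finite automata from smallest counterexamples. *SIAM J. Discrete Math.* 13(4), 2000.

[7] C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. STOC 2017.

[8] K. Chatterjee, L. Doyen, T. A. Henzinger, J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *Logical Methods in Computer Science* 3(3), 2007.

[9] K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960, 2025.

[10] M. De Wulf, L. Doyen, J.-F. Raskin. A lattice theory for solving games of imperfect information. HSCC 2006.

[11] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.

[12] J. Esparza. Keeping a crowd safe: On the complexity of parameterized verification. STACS 2014.

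[13] Y. M. Y. Feldman, M. Sagiv, S. Shoham, J. R. Wilcox. Learning the boundary of inductive invariants. POPL 2021.

[14] M. L. Fredman, L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *J. Algorithms* 21(3), 1996.

[15] S. M. German, A. P. Sistla. Reasoning about systems with many processes. *J. ACM* 39(3), 1992.

[16] V. Gurvich, L. Khachiyan. On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions. *Discrete Applied Mathematics* 96–97, 1999.

[17] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Computer and System Sciences* 62(2), 2001.

[18] E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Computing* 9(3), 1980.

[19] A. Van Gelder, K. A. Ross, J. S. Schlipf. The well-founded semantics for general logic programs. *J. ACM* 38(3), 1991.

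## A Details on Section 2

*Proof of Lemma 2.5.*

1. Let $k\in K'$, and take a $k$-play from $u$ consistent with the residual strategy. Prefixing it with $h$ gives a $k$-play from $v$ consistent with $\sigma$, which Eve wins. The parity condition ignores finite prefixes, so she also wins the play from $u$.

2. Let $a=\sigma(v)$ and $K'=K\cap\nabla(v,a,v')$. If $K'$ is empty, then $(v',K')$ is winning. Otherwise, apply item 1 to the history $v\,a\,v'$.

   Conversely, suppose that $\mathrm{Win}$ allows $a$ at $(v,K)$. Eve plays $a$, observes the successor $v'$, and then follows a strategy that wins from $(v',K\cap\nabla(v,a,v'))$. In a $k$-play with $k\in K$, this set contains $k$, so she wins.

3. The case $K=\emptyset$ holds by definition, so let $K\neq\emptyset$. Suppose that $\sigma$ wins from $(v,K)$, and let Eve use it in the local game. An infinite local play is a $k$-play for all $k\in K$, so she wins it. If the play stops at $(v',K')$, this pair is winning by item 1. Since $K'\subsetneq K$, it belongs to $D$.

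   Conversely, suppose that $v\in\mathrm{Loc}(D,K)$. Eve follows a winning local strategy until the local play stops at some pair $(v',K')$. This pair lies in $D$, and hence in $\mathrm{Win}$, and she switches to a strategy that wins from it. Consider a consistent $k$-play with $k\in K$. Either it is an infinite winning local play, or it switches at a pair with $k\in K'$ and has a winning suffix. In both cases Eve wins. ∎
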